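\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A\arabic{lemmaA}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\YT}{\mathbb{Y}^{\mathbb{T}}}

\title{On Noisy Duplication Channels\\with Ergodic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic equipartition property (AEP) of noisy duplication channels is known for Markov sources: in probability for i.i.d.\ durations, and almost surely for geometric durations in Gaussian noise. We prove it almost surely for all jointly stationary and ergodic sources, durations and noise, provided that the outputs have densities and a single output segment satisfies an entropy condition. For such processes the normalised information density converges almost surely whenever the duration law has finite entropy, and every law of infinite entropy admits a counterexample. If the channel produces its segments independently, no condition on the durations or the noise is needed for this convergence, and an ergodic source attains the capacity. Finally, we construct a binary-input channel of this kind, with heavy-tailed insertions, whose capacity is arbitrarily close to one bit although every irreducible Markov source of finite order has information rate zero.
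\end{abstract}

\section{Introduction}
A nanopore sequencer reports each state of the pore through a random number of noisy samples, and does not reveal where one state ends and the next begins. Achievable rates for the resulting {\em noisy duplication channel} are estimated from one long realisation, which requires an asymptotic equipartition property (AEP). McBain, Saunderson and Viterbo \cite{MSV} proved the output and joint AEPs in probability, for ergodic Markov sources, i.i.d.\ durations and memoryless noise, and deduced a formula for the Markov-constrained capacity. McBain and Viterbo \cite{MV} recently obtained almost sure convergence for Markov sources with geometric durations and white Gaussian noise.

Coding theorems for synchronisation channels go back to Dobrushin \cite{Dob}, who assumed that each input produces an independent word of finite expected length. They have been extended to several kinds of memory \cite{LT,MD,CR}, under conditions that keep the output entropy linear in the block length. For fixed-length outputs, Timo, Blackmore and Hanlen \cite{TBH} proved an AEP for discrete word-valued sources and identified the entropy rate for prefix-free codebooks.

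This paper proves the almost sure AEP with no Markov or independence assumption, for stationary ergodic processes with densities and a one-segment entropy condition (Theorem~\ref{thm:aep}). We then determine exactly which duration laws guarantee almost sure information stability: those of finite entropy (Theorems~\ref{thm:stab} and~\ref{thm:sharp}). Theorem~\ref{thm:fixed} treats fixed-length outputs when the mean duration is finite. For channels with independent segments, information stability and the capacity formula hold with no moment or entropy condition (Theorems~\ref{thm:stab} and~\ref{thm:cap}). Two examples show what can happen in this generality. In particular, the restriction to Markov sources can lose the whole capacity (Theorem~\ref{thm:gap}).

\subsection{Noisy duplication channel}
The inputs are channel states $S_\ell$ in a finite set $\Omega$. The output alphabet $\A$ is a standard Borel space, and $\A^*$ is the set of finite words over it. Input $\ell$ produces a {\em segment} $W_\ell\in\A^*$ of {\em duration} $K_\ell=|W_\ell|$. Empty segments, i.e.\ deletions, are allowed. With jump times $T_m=K_1+\dots+K_m$, the receiver sees only the concatenation
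\begin{align*}
\Y_m=Y_1^{T_m}=W_1W_2\cdots W_m .
\end{align*}

\begin{definition}
An {\em ergodic duplication process} is a stationary ergodic sequence $\{(S_\ell,W_\ell)\}$. A channel is {\em segment-memoryless} if, given the whole source, the $W_\ell$ are independent with laws $V(\cdot|S_\ell)$ for a fixed kernel $V$.
\end{definition}

The first notion allows durations and noise to depend on each other, on the source and on their own past. The channels of \cite{MSV,MV,Dob} are segment-memoryless. Such a channel with a stationary ergodic source gives an ergodic duplication process, since the pair is a factor of the product of the source with an i.i.d.\ process.

Let $\theta$ be the shift of $\{(S_\ell,W_\ell)\}$. A {\em cut} of $m$ is a deterministic sequence $0=a_0<\dots<a_n=m$, with block lengths $d_j=a_j-a_{j-1}$. Its $j$-th input and output blocks are $S^{(j)}=S_{a_{j-1}+1}^{a_j}$ and $Y^{(j)}=W_{a_{j-1}+1}\cdots W_{a_j}$. For random variables $\{F_m\}$ we write $F^{(j)}=F_{d_j}\circ\theta^{a_{j-1}}$. Logarithms are to base $2$, and $c(d)=\log(d(d+1))$, so that $\sum_{d\ge1}2^{-c(d)}=1$.

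\subsection{Entropy rates}
Fix a $\sigma$-finite measure $\lambda$ on $\A$, such as counting or Lebesgue measure. Densities, denoted by $p$, are taken with respect to $\sum_{k\ge0}\lambda^{\otimes k}$ on $\A^*$ and counting measure on $\Omega^m$. When the limits exist, put
\begin{align*}
H(\YT)=\lim_{m\to\infty}\tfrac1m\EE[-\log p(\Y_m)],\qquad
H(\mathbb S,\YT)=\lim_{m\to\infty}\tfrac1m\EE[-\log p(S_1^m,\Y_m)].
\end{align*}
The information density and the information rate need no reference measure:
\begin{align*}
i_m=\log\frac{\PP(S_1^m|\Y_m)}{\PP(S_1^m)},\qquad I(\mathbb S;\YT)=\lim_{m\to\infty}\tfrac1m\EE[i_m].
\end{align*}
We use the following standard facts about likelihood ratios (cf.\ \cite{AC}).

\begin{lemma}\label{lem:lr}
(i) If $X$ has density $p$ and $q\ge0$ has integral at most $1$, then $\EE[q(X)/p(X)]\le1$. The same holds for conditional densities. (ii) If $Z_m\ge0$ and $\EE[Z_m]\le1$, then $\EE[\log^+Z_m]\le1$, and almost surely $\log Z_m\le2\log m$ for all large $m$.
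\end{lemma}
\begin{proof}
The mean in (i) is the integral of $q$ over $\{p>0\}$. For (ii), apply Jensen's inequality to $\log(1+Z_m)$, and the Borel--Cantelli lemma to $\PP(Z_m>m^2)\le m^{-2}$.
\end{proof}

Kingman's theorem \cite{King} states that if $\theta$ is ergodic, $G_{m+n}\le G_m+G_n\circ\theta^m$ and $\EE[G_1^+]<\infty$, then $G_m/m\to\lim\EE[G_m]/m\in[-\infty,\infty)$ almost surely, and in $L^1$ if the limit is finite. It applies directly to a log-likelihood when the blocks are independent or conditionally independent, as in \cite{KV,MV}. Derriennic \cite{Der} allowed a pointwise error term and recovered the Shannon--McMillan--Breiman theorem (SMB). Our main tool asks only for subadditivity in exponential mean. Its proof replaces $F_m$ by the length of a best blockwise description, an idea familiar from Kolmogorov complexity.

\begin{lemma}[Subadditivity in exponential mean]\label{lem:sub}
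Let $\theta$ be ergodic. Let $F_m$ and $B_m\ge0$ be real random variables such that $F_1^+$ and all $B_m$ are integrable and $B_m/m\to0$ almost surely and in $L^1$. Suppose that for every $m$ and every cut of $m$,
\begin{align}
\EE\Big[2^{F_m-\sum_j(F^{(j)}+B^{(j)})}\Big]\le1. \label{eq:exp}
\end{align}
Then $\gamma=\lim\EE[F_m]/m$ exists in $[-\infty,\infty)$, and $F_m/m\to\gamma$ almost surely, and in $L^1$ if $\gamma$ is finite.
\end{lemma}
\begin{proof}
Define
\begin{align*}
G_m=\min_{\text{cuts of }m}\ \sum_j\big(F^{(j)}+B^{(j)}+c(d_j)\big).
\end{align*}
Two cuts can be joined, so $G_{m+n}\le G_m+G_n\circ\theta^m$. Also $G_1=F_1+B_1+1$, so Kingman's theorem applies to $G_m$.

Put $Z_m=2^{F_m-G_m}$. Bounding the maximum over cuts by the sum and using \eqref{eq:exp},
\begin{align*}
\EE[Z_m]\le\sum_{\text{cuts of }m}\ \prod_j2^{-c(d_j)}\le1,
\end{align*}
because the middle expression is the probability that a renewal process with step law $2^{-c(\cdot)}$ visits $m$. The cut with one block gives $G_m\le F_m+B_m+c(m)$. Hence
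\begin{align*}
|F_m-G_m|\le B_m+c(m)+\log^+Z_m .
\end{align*}
By Lemma~\ref{lem:lr}(ii), the right side divided by $m$ tends to zero almost surely and in $L^1$.
\end{proof}

\section{Asymptotic equipartition property}

\subsection{Noisy duplication processes}
The proof in \cite{MSV} reveals markers at a fixed spacing. In Lemma~\ref{lem:sub} the markers are instead chosen optimally for each realisation, and the penalty $c$ pays for that choice. It remains to check \eqref{eq:exp} for one deterministic cut at a time.

\begin{theorem}[Strong output and joint AEP]\label{thm:aep}
Consider an ergodic duplication process in which every $\Y_m$ has a density and $\EE[\log^+(1/p(W_1))]<\infty$. Then both entropy rates exist in $[-\infty,\infty)$, and
\begin{align*}
-\frac1m\log p(\Y_m)\xrightarrow{a.s.}H(\YT),\qquad
-\frac1m\log p(S_1^m,\Y_m)\xrightarrow{a.s.}H(\mathbb S,\YT).
\end{align*}
Convergence also holds in $L^1$ when the rates are finite.

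For countable $\A$ with counting measure, the hypothesis is $H(W_1)<\infty$. If instead $H(W_1)=\infty$ and the channel is segment-memoryless, both sequences are almost surely unbounded.
\end{theorem}
\begin{proof}
Let $F_m=-\log p(\Y_m)$ and fix a cut. On the set of tuples of words with prescribed lengths, concatenation is a bijection onto some $\A^t$ that preserves the reference measure. It carries the law of $(Y^{(1)},\dots,Y^{(n)})$, restricted to this set, to a measure bounded by the law of $\Y_m$. So the tuple has a density, and $p(Y^{(1)},\dots,Y^{(n)})\le p(\Y_m)$ almost surely. By Lemma~\ref{lem:lr}(i),
\begin{align*}
\EE\Big[2^{F_m-\sum_jF^{(j)}}\Big]=\EE\bigg[\frac{\prod_jp(Y^{(j)})}{p(\Y_m)}\bigg]\le\EE\bigg[\frac{\prod_jp(Y^{(j)})}{p(Y^{(1)},\dots,Y^{(n)})}\bigg]\le1 .
\end{align*}
Lemma~\ref{lem:sub} with $B_m=0$ gives the output AEP. The same argument applies to the blocks $(S^{(j)},Y^{(j)})$. Here $F_1$ increases by $-\log\PP(S_1|W_1)\ge0$, whose mean is at most $\log|\Omega|$.

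For the last claim, the words $\Y_{m-1}w$, $w\in\A^*$, are distinct. Conditioning on the source and $W_1,\dots,W_{m-1}$ therefore gives $\EE[p(\Y_m)/V(W_m|S_m)]\le1$. Thus, almost surely, $F_m\ge-\log V(W_m|S_m)-2\log m$ for large $m$. Some state $s$ of positive probability has $H(V(\cdot|s))=\infty$. Its visit times $\ell_j$ satisfy $\ell_j/j\to1/\PP(S_1=s)$, and the variables $-\log V(W_{\ell_j}|s)$ are i.i.d.\ with infinite mean. By the second Borel--Cantelli lemma, $\limsup F_m/m=\infty$. Finally, $-\log p(S_1^m,\Y_m)\ge F_m$.
\end{proof}

For $K_\ell\equiv1$, the theorem reduces to SMB and its version for densities \cite{Bar}. The information density converges under different, and often much weaker, conditions. In particular the output entropy may be infinite or undefined.

\begin{theorem}[Strong information stability]\label{thm:stab}
Consider an ergodic duplication process such that either (a) $H(K_1)<\infty$, or (b) the channel is segment-memoryless. Then $I(\mathbb S;\YT)$ exists and
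\begin{align*}
\frac{i_m}{m}\longrightarrow I(\mathbb S;\YT)\quad\text{almost surely and in }L^1 .
\end{align*}
\end{theorem}
\begin{proof}
(a) Let $B_m=-\log\PP(T_m)$. Summing the durations that are at most $a$ separately from the others gives $H(T_m)\le\log(ma+1)+mH(K_1\mathbf 1\{K_1>a\})$. Letting $m\to\infty$ and then $a\to\infty$,
\begin{align}
H(T_m)/m\to0. \label{eq:HT}
\end{align}
Theorem~\ref{thm:aep}, for segments of lengths $K_\ell$ over a one-letter alphabet, now shows that $B_m/m\to0$ almost surely and in $L^1$.

Let $F_m=-\log\PP(S_1^m|\Y_m)\ge0$, so that $\EE[F_1]\le\log|\Omega|$, and fix a cut. A vector $\tau$ of $n$ nonnegative integers with sum $|y|$ splits a word $y$ into pieces $y^{(j)}$ of lengths $\tau_j$. Put
\begin{align*}
q(s,\tau|y)=\prod_j\PP\big(S_1^{d_j}=s^{(j)}\,\big|\,\Y_{d_j}=y^{(j)}\big)\,\PP(T_{d_j}=\tau_j).
\end{align*}
Summing first over $s$ and then over $\tau$ gives at most $1$. Let $\boldsymbol\tau=(|Y^{(j)}|)_j$ be the true lengths. Then
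\begin{align*}
2^{F_m-\sum_j(F^{(j)}+B^{(j)})}=\frac{q(S_1^m,\boldsymbol\tau|\Y_m)}{\PP(S_1^m|\Y_m)}\le\frac{q(S_1^m,\boldsymbol\tau|\Y_m)}{\PP(S_1^m,\boldsymbol\tau|\Y_m)},
\end{align*}
and \eqref{eq:exp} follows from Lemma~\ref{lem:lr}(i). Since $i_m=-\log\PP(S_1^m)-F_m$, Lemma~\ref{lem:sub} and SMB for the source prove the claim.

(b) Fix a cut and let $Q_j$ be the law of $Y^{(j)}$. Given $S_1^m$, the output blocks are independent, and by Bayes' rule the $j$-th has density $2^{i^{(j)}}$ with respect to $Q_j$. Hence $(Y^{(1)},\dots,Y^{(n)})$ has a density with respect to the probability measure $\bigotimes_jQ_j$. Let $R$ be its realised value. Bayes' rule gives $\PP(S_1^m|Y^{(1)},\dots,Y^{(n)})=\PP(S_1^m)2^{\sum_ji^{(j)}}/R$, so
\begin{align*}
2^{i_m-\sum_ji^{(j)}}=\frac{\PP(S_1^m|\Y_m)}{\PP(S_1^m|Y^{(1)},\dots,Y^{(n)})}\cdot\frac1R .
\end{align*}
As $\Y_m$ is a function of the blocks, both factors have mean at most $1$ by Lemma~\ref{lem:lr}(i). The Cauchy--Schwarz inequality gives \eqref{eq:exp} for $F_m=i_m/2$ and $B_m=0$. Since $\EE[i_1^+]\le H(S_1)$ and $\EE[i_m]\ge0$, Lemma~\ref{lem:sub} applies with a finite limit.
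\end{proof}

The almost sure limits also hold for any law $\PP'\ll\PP$, with densities and probabilities computed under $\PP'$. Indeed, let $R_m$ be the likelihood ratio of $\PP'$ to $\PP$ for one of $S_1^m$, $\Y_m$ or $(S_1^m,\Y_m)$. Then $\EE[R_m]=1$ and $\EE'[1/R_m]\le1$, so $|\log R_m|\le2\log m$ eventually, $\PP'$-almost surely. This covers an irreducible Markov source with any initial state on a segment-memoryless channel, which is the setting of \cite{MSV}.

Condition (a) cannot be weakened for any duration law.

\begin{theorem}[Necessity of finite duration entropy]\label{thm:sharp}
Let $\nu$ be any law on the nonnegative integers with $H(\nu)=\infty$. There is an ergodic duplication process with $K_1\sim\nu$, a $\mathsf{Ber}(1/2)$ source and source-dependent durations for which $i_m/m\to0$ in probability, while almost surely $\limsup i_m/m\ge1/2$.
\end{theorem}

Appendix~\ref{app:sharp} contains the full proof, whose steps are as follows.
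\begin{itemize}
\item \textbf{Durations that carry data:} The output alphabet has one letter, so the receiver learns only $T_m$. Occasionally a duration encodes the last $2^k$ source bits.
\item \textbf{Typical times:} These events are so rare that $T_m$ usually lies in a fixed set of size $2^{o(m)}$.
\item \textbf{Exceptional times:} Since $H(\nu)=\infty$, they can still be so frequent that $K_m$ encodes at least $m/2$ bits infinitely often.
\end{itemize}

\subsection{Fixed-length outputs}
We next observe $t$ samples instead of $m$ segments. In \cite{MSV,MV} the process $\{Y_t\}$ is hidden semi-Markov, and its entropy rate is shown to be $H(\YT)/\EE[K_1]$. This relation needs neither Markov structure nor uniquely decodable segments.

\begin{theorem}[Fixed-length AEP]\label{thm:fixed}
Consider an ergodic duplication process in which every $\Y_m$ has a density and $0<\EE[K_1]<\infty$. Suppose that $\EE\big[\sum_{t\le K_1}\log^+(1/g(Y_t))\big]<\infty$ for some probability density $g$ on $\A$. Then Theorem~\ref{thm:aep} applies, $Y_1^t$ has a density $\bar p_t$, and
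\begin{align*}
-\frac1t\log\bar p_t(Y_1^t)\xrightarrow{a.s.}\frac{H(\YT)}{\EE[K_1]} .
\end{align*}
\end{theorem}
\begin{proof}
Almost surely $Y_1^t$ is a prefix of some $\Y_m$. It therefore avoids any given null set, and $\bar p_t$ exists. The function $q(w)=2^{-|w|-1}\prod_tg(w_t)$ is a probability density on $\A^*$. Every factor (contiguous subword) $v$ of $W_\ell$ satisfies
\begin{align*}
-\log q(v)\le D_\ell:=1+K_\ell+\sum_{T_{\ell-1}<t\le T_\ell}\log^+(1/g(Y_t)).
\end{align*}
The $D_\ell$ are stationary and integrable, so $D_\ell/\ell\to0$ almost surely. Lemma~\ref{lem:lr} gives $\EE[\log^+(1/p(W_1))]\le\EE[D_1]+1$, so Theorem~\ref{thm:aep} applies.

Write $p_m$ for the density of $\Y_m$ and $F_m=-\log p_m(\Y_m)$. Define two probability densities on $\A^*$ by
\begin{align*}
\phi(y)=\sum_{m\ge1}2^{-c(m)}\sum_{uv=y}p_m(u)q(v),\qquad
\psi(y)=\sum_{uv=y,\ |u|\ge1}2^{-c(|u|)}\bar p_{|u|}(u)q(v).
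\end{align*}
By Lemma~\ref{lem:lr}, almost surely $\phi(Y_1^t)\le t^2\bar p_t(Y_1^t)$ and $\psi(\Y_m)\le m^2p_m(\Y_m)$ for all large $t$ and $m$. Let $M=M(t)$ satisfy $T_{M-1}\le t<T_M$. Keep only the term $m=M-1$, $u=\Y_{M-1}$ of $\phi(Y_1^t)$, and the term $u=Y_1^t$ of $\psi(\Y_M)$. For large $t$ this gives
\begin{align*}
F_M-c(t)-D_M-2\log M\le-\log\bar p_t(Y_1^t)\le F_{M-1}+c(M-1)+D_M+2\log t .
\end{align*}
Divide by $t$ and use $M/t\to1/\EE[K_1]$, which follows from the ergodic theorem.
\end{proof}

When $\EE[K_1]<\infty$, the condition on $g$ holds for every finite alphabet. For real samples it holds, with Gaussian $g$, whenever a segment has finite expected energy.

\section{Channel capacity}
In this section the channel is segment-memoryless. The admissible inputs are the walks in a fixed strongly connected directed graph on $\Omega$. This is a de Bruijn graph for the nanopore, and the complete graph with loops for unconstrained inputs. Let $C$ be the operational capacity, and let $C_m=\max I(S_1^m;\Y_m)$ over admissible input laws. Let $C_{\mathsf{Markov}}$ be the supremum of $I(\mathbb S;\YT)$ over admissible stationary irreducible Markov sources of {\em all} finite orders.

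For finite alphabets and finite mean durations, results of the following form are known \cite{Dob,LT,CR}. Theorem~\ref{thm:stab}(b) lets us drop all conditions from the capacity formula. We use the semicontinuity method of \cite{Bre} and the Markov approximation of \cite{LT,CR}.

\begin{theorem}\label{thm:cap}
For every segment-memoryless channel,
\begin{align*}
C=\lim_{m\to\infty}\frac{C_m}{m}=\max_{\mathbb S}I(\mathbb S;\YT),
\end{align*}
where the maximum is over admissible stationary ergodic sources. If the duration has finite entropy under every $V(\cdot|s)$, then also $C=C_{\mathsf{Markov}}$.
\end{theorem}
\begin{proof}
For any input law and any cut, data processing and conditional independence give
\begin{align}
I(S_1^m;\Y_m)\le\sum_jI(S^{(j)};Y^{(j)}). \label{eq:sub}
\end{align}
So $C_*=\lim C_m/m$ exists, and $C\le C_*$ by Fano's inequality. For a law $\mu$ on infinite walks, $I_d(\mu)=I(S_1^d;\Y_d)$ is concave and weakly continuous. For stationary $\mu$, \eqref{eq:sub} shows that the information rate is $I(\mu)=\inf_dI_d(\mu)/d\le C_*$.

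Extend a law attaining $C_m$ to a law $P_m$ on infinite walks, and let $\mu_m=\frac1m\sum_{a=0}^{m-1}\theta^aP_m$. Apply \eqref{eq:sub} with blocks of length $d$ and at most two shorter end blocks, once for each of the $d$ offsets. Adding these bounds,
\begin{align*}
dC_m\le\sum_{a=0}^{m-1}I_d(\theta^aP_m)+2d^2\log|\Omega|\le mI_d(\mu_m)+2d^2\log|\Omega| .
\end{align*}
Any weak limit point $\mu$ of $\{\mu_m\}$ is stationary and has $I_d(\mu)\ge dC_*$ for all $d$. Thus $I(\mu)=C_*$.

On the compact convex set of stationary laws, $I$ is upper semicontinuous, being an infimum of continuous functions. It is affine, because conditioning on the label of a two-component mixture changes $I_d$ by at most one bit. Its maximisers therefore form a nonempty compact face. An extreme point $\mu$ of this face is extreme among stationary laws, hence ergodic. By Feinstein's lemma \cite{VH}, a rate $R$ is achievable if $\PP(i_m\le m(R+\epsilon))\to0$ for some $\epsilon>0$. Theorem~\ref{thm:stab}(b) for $\mu$ now gives $C\ge C_*$.

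For the last claim, let $d\ge2$ and let $\mu^{(d)}$ be the stationary Markov source of order $d-1$ with the same $d$-block law as $\mu$. It is admissible, it is irreducible on its support because $\mu$ is ergodic, and its entropy rate is at least the entropy rate $H(\mu)$ of $\mu$. Revealing the length of each output block gives $H(S_1^{nd}|\Y_{nd})\le n[H(T_d)+H(S_1^d|\Y_d)]$, and the bracket is the same under both sources. By \eqref{eq:HT},
\begin{align*}
I(\mu^{(d)})\ge H(\mu)-\tfrac1dH_\mu(S_1^d|\Y_d)-\tfrac1dH_\mu(T_d)\longrightarrow I(\mu)=C
\end{align*}
as $d\to\infty$.
\end{proof}

The next two examples have unconstrained binary inputs and i.i.d.\ durations independent of the source. Both are proved in Appendix~\ref{app:ex}. By Theorem~\ref{thm:stab}(b), the rate is zero as soon as $i_m/m$ is arbitrarily small with non-vanishing probability along a sequence of block lengths.

\subsection{BSC with heavy-tailed duplications}
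Consider the binary symmetric channel (BSC) with duplications studied numerically in \cite{MSV}. Each bit is repeated $K_\ell\ge1$ times, and each copy is flipped independently. No bit is ever deleted, yet communication can be impossible.

\begin{theorem}\label{thm:bsc}
For every crossover probability in $(0,1/2)$, there is a duration law on $\{1,2,\dots\}$ for which the BSC with i.i.d.\ duplications has $C=0$.
\end{theorem}

The reason is that two very long segments of the same bit hide everything between them in their noise.

\subsection{An insertion channel on which Markov sources fail}
If a segment may contain correlated insertions, this hiding can be made selective.

\begin{theorem}\label{thm:gap}
For every $\epsilon\in(0,1)$, there is a segment-memoryless channel with binary inputs and four output letters such that $C\ge1-\epsilon$ and $C_{\mathsf{Markov}}=0$. Each segment is the input bit followed by a random word independent of the source, and the rate $1-\epsilon$ is achievable with zero error.
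\end{theorem}

So the entropy condition in the last part of Theorem~\ref{thm:cap} cannot be omitted, and for general segment-memoryless channels an AEP for Markov sources does not determine the capacity.

\section{Conclusion}
The almost sure AEP for noisy duplication processes rests on ergodicity and a one-segment entropy condition, and not on Markov structure. Finite entropy is the exact condition on the duration law that guarantees almost sure information stability, while segment-memoryless channels need no condition. The channel of Theorem~\ref{thm:gap} uses correlated insertions. We do not know whether $C_{\mathsf{Markov}}<C$ is possible with i.i.d.\ duplications and memoryless noise.

\appendices

\section{Preliminary lemmas}
These lemmas are used in Appendix~\ref{app:ex}.

\begin{lemmaA}\label{lem:plant}
Let $\rho$ be a law with full support on a countable set, and let $y$ be a finite string over that set. Let $U,U',\tilde y$ be independent strings of i.i.d.\ $\rho$ letters, with $|U|,|U'|$ uniform on $\{1,\dots,N\}$ and $|\tilde y|=|y|$. The total variation distance between the laws of $UyU'$ and $U\tilde yU'$ tends to zero as $N\to\infty$.
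\end{lemmaA}
\begin{proof}
Condition on $|U|+|U'|$. Then $|U|$ is uniform on $J$ consecutive integers, and $J\to\infty$ in probability. The second string is i.i.d. The likelihood ratio of the first law to the second is the frequency of $y$ at $J$ consecutive starting positions, divided by $\prod_t\rho(y_t)$. Under the second law this tends to $1$ in $L^1$ as $J\to\infty$, by the ergodic theorem.
\end{proof}

\begin{lemmaA}\label{lem:hide}
Consider a segment-memoryless channel with a stationary ergodic binary source, and let $0<\delta<1/4$. Suppose that, along a sequence $m\to\infty$, there are events $\mathcal E'$ with $\liminf\PP(\mathcal E')>0$ and random words $\tilde\Y$ such that:
\begin{enumerate}
\item $\tilde\Y$ is a function of the first and last $\lfloor\delta m\rfloor$ bits of $S_1^m$ and of randomness independent of the source;
\item $\sup_{\mathcal D}\big|\PP(\mathcal E',(S_1^m,\Y_m)\in\mathcal D)-\PP(\mathcal E',(S_1^m,\tilde\Y)\in\mathcal D)\big|\to0$.
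\end{enumerate}
Then $I(\mathbb S;\YT)\le3\delta$.
\end{lemmaA}
\begin{proof}
Let $\mathcal D=\{(s,y):\PP(S_1^m=s|\Y_m=y)>2^{3\delta m}\PP(S_1^m=s)\}$. For each fixed $y$ we have $\PP((S_1^m,y)\in\mathcal D)\le2^{-3\delta m}$. Given the independent randomness, $\tilde\Y$ has at most $2^{2\delta m}$ possible values, so $\PP((S_1^m,\tilde\Y)\in\mathcal D)\le2^{-\delta m}$. Hence $\PP(\mathcal E',i_m>3\delta m)\to0$, and $\liminf\PP(i_m\le3\delta m)>0$ along the sequence. Apply Theorem~\ref{thm:stab}(b).
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\textbf{Durations that carry data.} For $k\ge1$ let $b_k=2^k$, $A_k=\{x:2^{-4b_k}<\nu(x)\le2^{-2b_k}\}$ and $q_k=\nu(A_k)$. The $A_k$ are disjoint and cover all but finitely many atoms of $\nu$, so $H(\nu)=\infty$ implies $\sum_kb_kq_k=\infty$. Call $k$ {\em usable} if $q_k\ge2^{1-b_k}$. The other indices contribute a finite amount to this sum.

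For usable $k$, every atom in $A_k$ has mass at most $\sigma_k=q_k2^{-b_k-1}$. Filling sets greedily, we obtain disjoint sets $A_{k,u}\subset A_k$, $u\in\{0,1\}^{b_k}$, each of mass in $[\sigma_k,2\sigma_k)$.

Choose $1=k_1<k_2<\cdots$ such that $k_{r+1}\ge2^{k_r+3}$ and the sum of $b_kq_k$ over usable $k\in[k_r,k_{r+1})$ is at least $2$. Then choose $\alpha_k\in[0,q_k/2]$, equal to zero for unusable $k$, with
\begin{align}
\sum_{k_r\le k<k_{r+1}}\alpha_kb_k=\frac1r . \label{eq:thin}
\end{align}
Thus $\sum_k\alpha_kb_k=\infty$, $\alpha_kb_k\to0$ and $\alpha_k\le2^{-k}$. Put $\alpha_0=1-\sum_{k\ge1}\alpha_k\ge1/2$. For usable $k$, the law $U_k=2^{-b_k}\sum_u\nu(\cdot|A_{k,u})$ is supported in $A_k$ and satisfies $\alpha_kU_k\le\nu$. Hence $\nu=\alpha_0\rho+\sum_k\alpha_kU_k$ for some law $\rho$.

Let $\{R_\ell\}$ be the Markov chain with initial law $\rho$ which, from state $x$, moves with probability $2^{-x-1}$ to a fresh sample of $\rho'(y)\propto2^{-y}\rho(y)$, and otherwise stays. It is irreducible on the support of $\rho$ and reversible with respect to $\rho$, so it is stationary and ergodic. Independently, take i.i.d.\ fair bits $\{S_\ell\}_{\ell\in\mathbb Z}$ and i.i.d.\ {\em types} $J_\ell$ with law $\alpha$.

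If $J_\ell=0$, let $K_\ell=R_\ell$. If $J_\ell=k\ge1$, draw $K_\ell$ from $\nu(\cdot|A_{k,u})$ with $u=S_{\ell-b_k+1}^\ell$, using fresh randomness. Then $K_\ell\sim\nu$. The sequence $\{(S_\ell,K_\ell)\}$ is stationary and ergodic, as a factor of the product of $\{R_\ell\}$ with an i.i.d.\ process. Use a one-letter output alphabet, so that $\Y_m$ is equivalent to $T_m$.

\medskip
\textbf{Typical times.} We claim that there are deterministic nonempty sets $\mathcal B_m$ with
\begin{align}
\log|\mathcal B_m|=o(m),\qquad\PP(T_m\in\mathcal B_m)\to1. \label{eq:small}
\end{align}
Split $T_m$ into four sums according to type. It suffices to prove the claim for each sum.

{\em Type $0$.} We have $\PP(\max_{\ell\le m}R_\ell>m)\le\rho((m,\infty))+m\rho'((m,\infty))\to0$. So this sum lies in $[0,m^2]$ with probability tending to one.

{\em Types with $b_k\le\frac18\log m$.} Their durations satisfy $\nu(x)>m^{-1/2}$, so they take at most $\sqrt m$ values. Their sum takes at most $(m+1)^{\sqrt m}$ values.

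{\em Types with $\frac18\log m<b_k\le m$.} Call this set of types $\mathcal M$, and let its least element lie in $[k_r,k_{r+1})$. Every $k\in\mathcal M$ has $k\le\log m<2^{k_{r+1}+3}\le k_{r+2}$. By \eqref{eq:thin}, $\sum_{k\in\mathcal M}\alpha_kb_k\le2/r$, and $r\to\infty$ with $m$. Since $|A_k|\le2^{4b_k}$ and $H(J_1)<\infty$, this part of $T_m$ has entropy at most $m\eta_m$, where
\begin{align*}
\eta_m=H(J_1\mathbf 1\{J_1\in\mathcal M\})+8/r\to0 .
\end{align*}
There are at most $2^{m\sqrt{\eta_m}}$ values of probability at least $2^{-m\sqrt{\eta_m}}$. By Markov's inequality they carry mass at least $1-\sqrt{\eta_m}$.

{\em Types with $b_k>m$.} The probability that any of them occurs by time $m$ is at most $m\sum_{b_k>m}\alpha_k\le2\sup_{b_k>m}\alpha_kb_k\to0$.

This proves \eqref{eq:small}. Since $i_m\le-\log\PP(T_m)$, for every $\epsilon>0$,
\begin{align*}
\PP(i_m>\epsilon m)\le\PP(T_m\notin\mathcal B_m)+|\mathcal B_m|2^{-\epsilon m}\to0 .
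\end{align*}
Also $\EE[2^{-i_m}]\le1$, so $\PP(i_m<-\epsilon m)\to0$. Thus $i_m/m\to0$ in probability.

\medskip
\textbf{Exceptional times.} For $m\ge2$ let $k(m)=\lfloor\log m\rfloor$, $h_m=\alpha_{k(m)}$ and
\begin{align*}
E_m=\{T_{m-1}\in\mathcal B_{m-1},\ J_m=k(m)\}.
\end{align*}
Then $\sum_mh_m=\sum_k\alpha_kb_k=\infty$. Given $(J_1^{m-1},K_1^{m-1})$, the probability of $E_m$ is $h_m\mathbf 1\{T_{m-1}\in\mathcal B_{m-1}\}$. By \eqref{eq:small}, the ratio
\begin{align*}
\sum_{m\le n}h_m\mathbf 1\{T_{m-1}\notin\mathcal B_{m-1}\}\Big/\sum_{m\le n}h_m
\end{align*}
tends to zero in mean, and so almost surely along a subsequence. The conditional probabilities therefore have an infinite sum almost surely. By L\'evy's conditional Borel--Cantelli lemma, $E_m$ almost surely occurs infinitely often.

Consider $m$ with $k=k(m)$ usable, and note that $m/2<b_k\le m$. Let $\Lambda_m(t)$ be the set of $s\in\{0,1\}^m$ whose last $b_k$ bits $u$ satisfy $t-t'\in A_{k,u}$ for some $t'\in\mathcal B_{m-1}$. The $A_{k,u}$ are disjoint, so $|\Lambda_m(t)|\le N_m:=|\mathcal B_{m-1}|2^{m/2}$. On $E_m$ we have $S_1^m\in\Lambda_m(T_m)$. Apply Lemma~\ref{lem:lr} with $q(s|t)=\mathbf 1\{s\in\Lambda_m(t)\}/N_m$. Almost surely, for all large $m$ at which $E_m$ occurs,
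\begin{align*}
i_m=m+\log\PP(S_1^m|T_m)\ge m-\log N_m-2\log m=m/2-o(m).
\end{align*}
This completes the proof.\hfill$\square$

\section{Proofs of Theorems \ref{thm:bsc} and \ref{thm:gap}}\label{app:ex}

\textbf{Levels.} Let $m_k=4^{k!}$. In both channels, the input positions receive i.i.d.\ {\em levels} independent of the source. Level $k\ge1$ has probability $1/m_k$, and level $0$ has the remaining probability.

Fix $0<\delta<1/4$, and put $m=m_k$ and $h=\lfloor\delta m\rfloor$. Let $\mathcal E$ be the event that, among the first $m$ positions, one position $a\le h$ and one position $b>m-h$ have level $k$ and all others have lower levels. As $k\to\infty$,
\begin{align}
\PP(\mathcal E)=\frac{h^2}{m^2}\Big(1-\sum_{j\ge k}\frac1{m_j}\Big)^{m-2}\longrightarrow\frac{\delta^2}{e}. \label{eq:E}
\end{align}
The channels below depend on neither $\delta$ nor the source. Outside $\mathcal E$ we take $\tilde\Y$ to be empty.

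\medskip
\textbf{Proof of Theorem \ref{thm:bsc}.} Let $p$ be the crossover probability. At level $k$ the duration is uniform on $\{1,\dots,N_k\}$, where $N_0=1$. Choose $N_k\ge N_{k-1}$ so that the distance in Lemma~\ref{lem:plant} is at most $1/k$ for all binary $y$ with $|y|\le m_kN_{k-1}$, for both $\rho=\mathsf{Ber}(p)$ and $\rho=\mathsf{Ber}(1-p)$.

Take any stationary ergodic source and let $\mathcal E'=\mathcal E\cap\{S_a=S_b\}$. Given $\mathcal E$, the positions $a$ and $b$ are uniform on their ranges, and independent of each other and of the source. The ergodic theorem gives $\PP(S_a=S_b|\mathcal E)\to\sum_s\PP(S_1=s)^2\ge1/2$, so $\liminf\PP(\mathcal E')>0$ by \eqref{eq:E}.

On $\mathcal E$, form $\tilde\Y$ from $\Y_m$ by replacing $y=W_{a+1}\cdots W_{b-1}$ with $|y|$ fresh BSC outputs for the input $S_a$. The durations are independent of the source, so the first condition of Lemma~\ref{lem:hide} holds. Now condition on the source, the levels, and all segments except $W_a$ and $W_b$. On $\mathcal E'$, Lemma~\ref{lem:plant} applies with $U=W_a$ and $U'=W_b$, and gives the second condition with error at most $1/k$. As $\delta$ is arbitrary, every stationary ergodic source has rate zero. By Theorem~\ref{thm:cap}, $C=0$.\hfill$\square$

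\medskip
\textbf{Theorem \ref{thm:gap}: the codewords.} Let $\beta=2^{1-\epsilon}$, and choose an integer $r\ge3$ with $2-\beta/(\beta^{r-1}-1)\ge\beta$. Let $\mathcal L$ be the set of binary words that have no factor $u^r$ with $u$ nonempty. It is closed under taking factors. Let $\omega_n$ be the number of its words of length $n$.

We show $\omega_{n+1}\ge\beta\omega_n$ by a known counting method (see \cite{Ros}). Suppose that appending a bit takes a word of length $n$ out of $\mathcal L$. The result ends in some $u^r$, and is determined by $j=|u|$ and its prefix of length $n+1-(r-1)j$, which is in $\mathcal L$. By induction there are at most $\beta^{1-(r-1)j}\omega_n$ such prefixes. Hence
\begin{align*}
\omega_{n+1}\ge2\omega_n-\sum_{j\ge1}\beta^{1-(r-1)j}\omega_n\ge\beta\omega_n ,
\end{align*}
and $\omega_n\ge2^{(1-\epsilon)n}$.

\medskip
\textbf{Theorem \ref{thm:gap}: the channel.} We use the alphabets $\A_k=\{0,1,\#_1,\dots,\#_k\}$. Writing $\#_k$ as $\mathsf a^k\mathsf b$ is a prefix code, and so gives an equivalent channel with four output letters.

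Define maps $\Phi_k:\A_k^*\to\{0,1\}^*$ recursively, with $\Phi_0$ the identity. To compute $\Phi_k(y)$, split $y$ at each $\#_k$ into {\em fields}, apply $\Phi_{k-1}$ to each field, discard the results outside $\mathcal L$, and concatenate the rest. The {\em decoys} of level $k$ are
\begin{align*}
\mathcal N_k=\{y\in\A_{k-1}^*:\Phi_{k-1}(y)\notin\mathcal L\}.
\end{align*}
This set contains $0^r$ if $k=1$, and $(0\#_{k-1})^r$ if $k\ge2$. Fix a law $\rho_k$ with support $\mathcal N_k$.

At level $0$, input $s$ produces the segment $s$. At level $k\ge1$ it produces
\begin{align*}
s\,\#_k\,X_1\,\#_k\,X_2\cdots\#_k\,X_N\,\#_k ,
\end{align*}
where $N$ is uniform on $\{1,\dots,N_k\}$ and the $X_j$ are i.i.d.\ with law $\rho_k$.

The numbers $N_k$ are chosen recursively. Take a finite set $\mathcal F_k\subset\A_{k-1}^*$ that contains the output with probability at least $1-1/k$, for every input of length at most $m_k$ and every assignment of levels below $k$. Regard the decoys as letters in Lemma~\ref{lem:plant}, with $\rho=\rho_k$. Choose $N_k$ so that the distance there is at most $1/k$ for every single letter $y\in\mathcal F_k\cap\mathcal N_k$.

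\medskip
\textbf{Theorem \ref{thm:gap}: zero-error decoding.} If $s\in\mathcal L$ and $y$ is a possible output for $s$ with all levels at most $k$, then $\Phi_k(y)=s$. This is clear for $k=0$. For $k\ge1$, the inserted fields are decoys and are discarded. The other fields are possible outputs, with levels below $k$, for consecutive factors that make up $s$. These factors lie in $\mathcal L$, so by induction they are recovered and kept.

The largest level used is the largest $k$ for which $\#_k$ occurs in $y$, or $0$ if there is none. The receiver thus decodes every word of $\mathcal L$ without error, and $C\ge1-\epsilon$.

\medskip
\textbf{Theorem \ref{thm:gap}: Markov sources have rate zero.} A stationary irreducible Markov source of finite order gives positive probability to some $w\notin\mathcal L$, obtained by going $r$ times around a cycle of its transition graph. We use only this fact and ergodicity.

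On $\mathcal E$, let $y=W_{a+1}\cdots W_{b-1}S_b$ be the field between the two lists of level-$k$ decoys. Put $\mathcal E'=\mathcal E\cap\{y\in\mathcal F_k\cap\mathcal N_k\}$. By the choice of $\mathcal F_k$, we have $\PP(\mathcal E,y\notin\mathcal F_k)\le1/k$.

By the ergodic theorem there is a $\kappa>0$ such that, with probability tending to one, $(h,m-h]$ contains at least $\kappa m$ disjoint windows $[\ell,\ell+|w|]$ with $S_{\ell+1}^{\ell+|w|}=w$. Given the source, each window independently has all its levels equal to $k-1$ with probability $m_{k-1}^{-|w|-1}$. Since $m=m_{k-1}^k$, some window does so with probability tending to one.

When this happens and $\mathcal E$ holds, splitting $y$ at $\#_{k-1}$ yields the bits of $w$ as one-letter fields separated only by decoys. Then $\Phi_{k-1}(y)$ contains $w$, so $y\in\mathcal N_k$. With \eqref{eq:E}, this gives $\PP(\mathcal E')\to\delta^2/e$.

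On $\mathcal E$, form $\tilde\Y$ by replacing $y$ with a fresh sample of $\rho_k$. It depends on the source only through $S_1^a$ and $S_{b+1}^m$, which is the first condition of Lemma~\ref{lem:hide}. Condition on the source, the levels and all insertions except the two lists of level-$k$ decoys. This determines $y$ and $\mathcal E'$. On $\mathcal E'$, Lemma~\ref{lem:plant} with these lists as $U$ and $U'$ gives the second condition with error at most $1/k$. Therefore $I(\mathbb S;\YT)\le3\delta$ for every $\delta\in(0,1/4)$, and $C_{\mathsf{Markov}}=0$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{AC} P.~H. Algoet and T.~M. Cover. A sandwich proof of the Shannon--McMillan--Breiman theorem. {\em Ann. Probab.}, 16, 1988.
\bibitem{Bar} A.~R. Barron. The strong ergodic theorem for densities: generalized Shannon--McMillan--Breiman theorem. {\em Ann. Probab.}, 13, 1985.
\bibitem{Bre} L.~Breiman. On achieving channel capacity in finite-memory channels. {\em Illinois J. Math.}, 4, 1960.
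\bibitem{CR} R.~Con and J.~Ribeiro. Channels with input-correlated synchronization errors. arXiv:2504.14087, 2025.
\bibitem{Der} Y.~Derriennic. Un th\'eor\`eme ergodique presque sous-additif. {\em Ann. Probab.}, 11, 1983.
\bibitem{Dob} R.~L. Dobrushin. Shannon's theorems for channels with synchronization errors. {\em Probl. Peredachi Inf.}, 3(4), 1967.
\bibitem{KV} V.~A. Kaimanovich and A.~M. Vershik. Random walks on discrete groups: boundary and entropy. {\em Ann. Probab.}, 11, 1983.
\bibitem{King} J.~F.~C. Kingman. Subadditive ergodic theory. {\em Ann. Probab.}, 1, 1973.
\bibitem{LT} Y.~Li and V.~Y.~F. Tan. On the capacity of channels with deletions and states. {\em IEEE Trans. Inf. Theory}, 67, 2021.
\bibitem{MSV} B.~McBain, J.~Saunderson, and E.~Viterbo. On noisy duplication channels with Markov sources. arXiv:2405.05555, 2024.
\bibitem{MV} B.~McBain and E.~Viterbo. Information rate decomposition for noisy nanopore channels with geometric duplication. arXiv:2606.06808, 2026.
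\bibitem{MD} R.~Morozov and T.~M. Duman. Channels with Markov synchronization errors: information stability and capacity bounds. arXiv:2401.16063, 2024.
\bibitem{Ros} M.~Rosenfeld. Another approach to non-repetitive colorings of graphs of bounded degree. {\em Electron. J. Combin.}, 27(3), 2020.
\bibitem{TBH} R.~Timo, K.~Blackmore, and L.~Hanlen. Word-valued sources: an ergodic theorem, an AEP and the conservation of entropy. arXiv:0904.3778, 2009.
\bibitem{VH} S.~Verd\'u and T.~S. Han. A general formula for channel capacity. {\em IEEE Trans. Inf. Theory}, 40, 1994.
\end{thebibliography}

\end{document}
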